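# The Cost of Critical Sets: Conditionally Tight Bounds for Shapley and Single-Node-Influence Centrality in Sparse Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Teng gave one scalable sampling scheme for two influence-based centralities in triggering models: *Shapley centrality* and *single node influence* (SNI) *centrality*. They asked for efficient algorithms in general threshold models. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we determine the optimal running-time exponents for such models with $n$ nodes, $O(n)$ edges, and monotone local functions that can be updated in constant time. The functions need not be submodular.

The two centralities separate in both directions. Approximating the largest value within a constant factor takes cubic time for SNI centrality, but quadratic time for Shapley centrality. Approximating every node's value on bounded-degree networks takes quadratic time for SNI centrality, but cubic time for Shapley centrality.

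More generally, we find the exponent for every maximum degree $O(n^\gamma)$ and every approximation factor $2n^\alpha$ with $\alpha<1$, for both deterministic and stochastic influence. The hard instances use only independent cascade nodes and the critical sets of Chen and Teng's axioms. For $\gamma>0$, the same exponents hold unconditionally for the number of queries to arbitrary monotone local functions.

## 1 Introduction

The importance of a member of a social network depends on what spreads over the network, and by what rule. A rumor can pass along a single contact, while a costly change of behavior may need the support of several.

Chen and Teng [7] built two centrality measures on the *influence spread* $\sigma(S)$, the expected number of nodes eventually activated by a seed set $S$. The SNI centrality of a node $v$ is $\sigma(\{v\})$. Its Shapley centrality is its Shapley value in the game $\sigma$.

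The axiomatic and algorithmic parts of their study cover different models. The axioms rest on *critical sets*, which activate a target only when all their members are active. On this basis, they argue that Shapley centrality suits threshold behavior better than SNI centrality does. Their algorithms apply to triggering models, which cannot express a critical set with two or more members.

In a triggering model with $n$ nodes and $m$ edges, they estimate either centrality $\psi$ with error $\varepsilon\max\{\psi_v,\psi^{(k)}\}$ at every node $v$, in expected time

$$\tilde O\left(\frac{m+n}{\varepsilon^2}\cdot\frac{\mathbb E[\sigma(\{\tilde v\})]}{\psi^{(k)}}\right). \tag{1}$$

Here $\psi^{(k)}$ is the $k$-th largest centrality, required to be at least 1, and $\tilde v$ is drawn in proportion to in-degree. They leave general threshold models open. This leads to our question: *what do the two centralities cost once critical sets are allowed?*

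Table 1 gives the answer for sparse networks. It distinguishes two tasks: approximating the largest centrality (Max), and approximating the centrality of every node (All). The guarantee of [7] solves the first task for any choice of $k$.

**Table 1.** The optimal exponent of $n$ in the running time, under SETH and Assumption 1. The network has $O(n)$ edges and maximum degree $O(n^\gamma)$, with $0\le\gamma\le1$. The approximation factor is $2n^\alpha$, with $0\le\alpha<1$.

| Task | Deterministic influence | Stochastic influence |
|---|---|---|
| Max-SNI and All-SNI | $\min\{2,\ 2+\gamma-\alpha\}$ | $2+\gamma-\alpha$ |
| Max-Shapley | $2-\alpha$ | $2-\alpha$ |
| All-Shapley | $2+\gamma-\alpha$ | $3-\alpha$ |

Under SETH, our results have three consequences for constant-factor approximation on sparse networks.

(a) Bound (1) extends to general threshold models for neither centrality. The cost of the largest SNI value rises from nearly linear to cubic.

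(b) For the top values, Shapley centrality is cheaper than SNI centrality by a factor of the maximum degree when influence is stochastic.

(c) The condition $\psi^{(k)}\ge1$ matters. Removing it costs Shapley centrality a further factor of $n$ under stochastic influence, even at bounded degree. Under deterministic influence, it costs only a factor of the maximum degree.

Section 3 presents the lower bounds, including an unconditional version for query algorithms. Section 4 presents the matching algorithms. Complete proofs are in the appendix.

### 1.1 Related Work

The general threshold model is due to Kempe, Kleinberg, and Tardos [15]. The algorithms of [7] use the reverse reachable sets of Borgs et al. [6]. That method has since been applied to distance-based centralities [8], group Shapley centrality [3], and the attribution of influence among given seeds [22]. All of these need a live-edge representation.

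Narayanam and Narahari [17] estimated Shapley values of influence by sampling permutations. Our lower bounds show when this simple method has the optimal exponent. Molinero, Riquelme, and Serna [16] studied the hardness of exact computation in games defined by threshold networks.

Sadeh, Cohen, and Kaplan [21] observed that estimating one node's spread can require $\Omega(n)$ simulations. That bound does not constrain an algorithm that reads the model. Their algorithms, and the faster ones of Spaeh et al. [23], maximize submodular influence. Peng [20] proved SETH lower bounds for dynamic influence maximization.

The closest earlier lower bound we know is by Järvisalo and Korhonen [12]. They showed that detecting a failed literal by unit propagation needs quadratic time under SETH. Unit propagation on Horn clauses is a deterministic threshold process, so our deterministic SNI entry is an approximation version of their result. We know of no earlier superquadratic lower bound for constant-factor approximation of either centrality.

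Several of our tools are borrowed:

- The polynomial test in Lemma 2 is the Aaronson–Wigderson protocol [1], as used for gap reductions by Abboud, Rubinstein, and Williams [2] and extended to several parties in [13].
- Lemma 3 uses Kautz–Singleton codes [14].
- Lemma 4 is a one-sided form of von Neumann's multiplexing [18].
- The teams in Lemma 6 are the tribes of Ben-Or and Linial [4].
- Lemma 9 is the argument of Bollobás and Thomason [5].

## 2 Threshold Influence and Centrality

### 2.1 Threshold Influence Models

An *instance* is a directed graph $G=(V,E)$ with a local function $f_v$ at each node. The function $f_v$ maps sets of in-neighbors of $v$ to $[0,1]$, is monotone, and satisfies $f_v(\emptyset)=0$.

Each node draws an independent uniform threshold in $(0,1]$. The seeds $S$ are active at the start. Any other node becomes active once its local function, applied to its active in-neighbors, reaches its threshold. Let $I(S)$ be the final active set, and let $\sigma(S)=\mathbb E|I(S)|$.

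An instance is *deterministic* if all local functions take values in $\{0,1\}$. The stochastic column of Table 1 places no such restriction. We write $n=|V|$ and $m=|E|$, and let $\Delta\ge1$ bound all in-degrees and out-degrees.

Our explicit hard instances have two kinds of nodes:

- An *independent cascade* (IC) *node* has $f_v(Y)=1-\prod_{u\in Y}(1-p_{u,v})$. When all $p_{u,v}=1$, it computes an OR.
- An *AND node* is activated exactly when all its in-neighbors are active. Its in-neighbors form a critical set in the sense of [7].

We call these *IC-AND instances*. Our algorithms need only the following assumption, which IC-AND instances satisfy.

**Assumption 1.** When one more in-neighbor of $v$ becomes active, the new value of $f_v$ can be found in constant time.

Arithmetic and uniform random numbers have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$.

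### 2.2 Shapley and SNI Centrality

Let $M_v(S)=|I(S\cup\{v\})\setminus I(S)|$, where both processes use the same thresholds. Then $\psi^{\rm SNI}_v=\mathbb E[M_v(\emptyset)]$.

Give every node an independent uniform *arrival time* in $[0,1]$. Let $S_t$ be the set of nodes arriving by time $t$, and let $S_{<v}$ be the set arriving before $v$. Conditioning on the arrival time of $v$ gives Owen's formula [19]:

$$\psi^{\rm Sh}_v=\mathbb E[M_v(S_{<v})]=\int_0^1\mathbb E[M_v(S_t\setminus\{v\})]\,dt. \tag{2}$$

Every SNI value is at least 1. Every Shapley value is at least $1/n$, since a node may arrive first. The Shapley values sum to $n$, so the largest is at least 1.

**Definition 1 (Approximation Tasks).** A number $\hat x$ is a *$\rho$-approximation* of $x$ if $x/\rho\le\hat x\le x$. Max-SNI and Max-Shapley ask for an approximation of $\max_v\psi_v$. All-SNI and All-Shapley ask for simultaneous approximations of all $\psi_v$.

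## 3 Lower Bounds

Let $\mathcal N(\gamma,\kappa)$ be the class of instances with $m\le\kappa n$ and $\Delta\le\kappa n^\gamma$. Algorithms may be randomized and must succeed with probability $2/3$.

We use SETH [10] in its randomized form: for every $\delta>0$, there is a $k$ such that $k$-SAT on $\nu$ variables has no $O(2^{(1-\delta)\nu})$-time algorithm.

**Theorem 1 (Time Lower Bounds).** *Assume SETH. Fix $\alpha\in[0,1)$, $\gamma\in[0,1]$, and $\delta>0$. There is a constant $\kappa$ such that the following holds for every entry $\lambda$ of Table 1. No $O(n^{\lambda-\delta})$-time algorithm computes a $2n^\alpha$-approximation for that entry's task on all IC-AND instances in $\mathcal N(\gamma,\kappa)$. For the first column, this holds even on deterministic instances.*

A *query algorithm* knows the graph and learns the local functions by asking for values $f_v(Y)$. Its computation is unrestricted.

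**Theorem 2 (Query Lower Bounds).** *Let $\gamma>0$, and allow arbitrary monotone local functions. Then the bounds of Theorem 1 hold for the number of queries, without any complexity assumption.*

The restriction $\gamma>0$ is needed, because $O(n)$ queries reveal an entire bounded-degree instance.

Both theorems reduce from a search over triples $(a,b,c)\in A\times B\times C$. A circuit receives a pair $(a,b)$, checks all $c$ at once, and activates a large *payload* if it finds a solution. Three features of influence models obstruct this plan.

1. Random activation switches on several inputs together, and a monotone circuit cannot reject their union.
2. Every active gate counts toward the spread, so the computation can mask the payload.
3. Every gate is a possible seed, and seeding the output bypasses the computation.

We handle the first two with a *detector* (Appendix A.1). It stays correct when polylogarithmically many inputs are on, and few of its gates switch on unless it finds a solution. We handle the third by *shielding* (Appendix A.2), which replicates gates so that scattered seeds have only a local effect.

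### 3.1 Lower Bounds for Shapley Centrality

For Max-Shapley, every node must have a small value when there is no solution. Someone must still receive credit for activating the circuit, so we spread this credit over many teams of constant size. Teams begin to complete at a time that is only a small power of $n$ below 1. A distinguished node is therefore fairly likely to arrive at that stage, and it collects the payload if a solution has been found. This gives the quadratic bound.

For All-Shapley, we work at the scale $1/n$. A payload of size about $n$ now matters even when it is collected with probability about $n^{-2}$. Under stochastic influence, edge failures supply this rare event. Under deterministic influence, the first two arrivals supply it, and high degrees let the detector check many candidates while staying almost inactive.

### 3.2 Lower Bounds for SNI Centrality

Each $a\in A$ is a node, and seeding it selects a few random elements of $B$. If there is no solution, every node has a small spread. Otherwise, some $a$ reaches the payload with probability about $1/|B|$.

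Thus the three factors in the cost of direct simulation are all necessary: the $n$ possible seeds, the roughly $n$ trials per seed, and the roughly $\Delta$ edges examined per trial.

### 3.3 Shapley Centrality versus SNI Centrality

**Comparison at the top.** One pass through a random order gives a Shapley sample for every node. Theorem 1 rules out a comparable saving for SNI centrality under SETH. For stochastic influence with $\gamma=1$ and $\alpha=0$, the exponents are 2 and 3.

**Comparison at every node.** A node's SNI value is at least 1, while its Shapley value can be $1/n$. For stochastic influence with $\gamma=\alpha=0$, this reverses the order. The cubic Shapley bound holds even for one named node (Lemma 8).

**Comparison with triggering models.** For $k=1$, the ratio $\mathbb E[\sigma(\{\tilde v\})]/\psi^{(k)}$ in (1) is at most 1 for SNI centrality. It is at most $n^{o(1)}$ on our Max-Shapley instances (Lemma 6). Bound (1) would therefore be almost linear on instances that, under SETH, require cubic and quadratic time respectively.

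## 4 Matching Algorithms

Fix $\rho\in[1,n]$ and $\varepsilon\in(0,1/4]$. Let $L=\lceil n/\rho\rceil$ and $M^L_v=\min\{M_v,L\}$. Since $M_v/\rho\le M_v^L\le M_v$, it suffices to estimate the *capped centralities* $\psi^L_v$, defined with $M^L_v$ in place of $M_v$.

We use two operations:

- A *sweep* draws thresholds and arrival times, and adds the seeds in order. Each edge is processed once, so a sweep takes $\tilde O(m+n)$ time.
- A *probe* starts from $I(S)$, seeds $v$, stops after at most $L$ new activations, and undoes its changes. It returns $M_v^L(S)$ in time $O(\Delta(1+M_v^L(S)))$.

### 4.1 Algorithms for Shapley Centrality

**Theorem 3.** *Under Assumption 1, a $(1+\varepsilon)\rho$-approximation can be computed with probability at least $1-1/n$:*

*(a) for Max-Shapley, in time $\tilde O(n(m+n)/(\rho\varepsilon^2))$;*

*(b) for All-Shapley, in time $\tilde O(n^2(m+n)/(\rho\varepsilon^2))$;*

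*(c) for All-Shapley on deterministic instances, in time $\tilde O(n^2\Delta/(\rho\varepsilon^2))$.*

*For $\rho=1$, the time in (a) also suffices for the error guarantee of [7] whenever $\psi^{(k)}\ge1$.*

Parts (a) and (b) are permutation sampling. For (c), we use the fact that in a deterministic instance, a node is very unlikely to stay inactive long after its median activation time. We can therefore concentrate its samples in a short initial interval, while all nodes share the same sweeps.

**Algorithm 1** (All-Shapley on deterministic instances). Let $r=\lceil4\ln(n^2/\varepsilon)\rceil$.

1. Run $\Theta(\log n)$ sweeps. Let $t_v$ be the median time at which $v$ becomes active, and set $\tau_v=rt_v$.
2. For nodes with $\tau_v>1/2$, average $M_v^L(S_{<v})$ over $\Theta(rL\varepsilon^{-2}\log n)$ new sweeps.
3. Treat the other nodes in rounds, with one new sweep per round. Each unfinished node $v$ draws its own uniform $t\in[0,\tau_v]$. When the sweep reaches $t$, probe $v$ and record
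$$Y_v=\frac{M_v^L(S_t)}{2L(1-t)}.$$
4. A node finishes when the stopping rule of Fact 2 returns an estimate of $\mathbb E[Y_v]$. Multiply that estimate by $2L\tau_v$.

### 4.2 Algorithm for SNI Centrality

**Theorem 4.** *Under Assumption 1, a $(1+\varepsilon)\rho$-approximation for All-SNI can be computed with probability at least $1-1/n$ in time $\tilde O(n^2\Delta/(\rho\varepsilon^2))$. On deterministic instances, all SNI values can be computed exactly in time $O(n(m+n))$.*

The algorithm is direct simulation with the same stopping rule. With $\rho=n^\alpha$, Theorems 3 and 4 attain every entry of Table 1, both in time and in queries.

## 5 Conclusion and Future Work

In triggering models, Shapley and SNI centralities share one sampling scheme. In sparse general threshold models, under SETH, their costs can differ by a factor of $n^{1-o(1)}$ in either direction. Table 1 shows how this depends on degree, randomness, and accuracy.

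Our hard instances are not submodular, and we do not know whether the superquadratic bounds survive when all local functions are submodular. We have also not shown that the factor $\varepsilon^{-2}$ is necessary, or determined the exponents for Shapley centrality on dense IC-AND instances.

## Appendix A: Proofs of the Lower Bounds

Throughout, $N\to\infty$ and $K=\lceil\log^3N\rceil$. Logarithms are binary unless written $\ln$, and non-integer sizes are rounded up.

A probability is *negligible* if it is $N^{-\omega(1)}$. A sum of independent indicators with mean $\mu=O(\log N)$ reaches $K$ with probability at most $\mu^K/K!$, which is negligible.

A *circuit* is an acyclic graph of inputs and gates. Each gate computes a nonconstant monotone Boolean function of its predecessors. A circuit is thus a deterministic influence instance.

### A.1 Detectors

Let $A,B,C$ be disjoint nonempty sets of size at most $N$, and let $D\ge2$ be an integer. Some pairs in $A\times B$ are designated *good*. A set $X\subseteq A\cup B$ is *harmless* if $|X|\le K$ and $X$ contains no good pair.

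**Definition 2 (Detector).** A detector is a circuit with inputs $A\cup B$ and an output gate $\mathsf{out}$ that satisfies three conditions.

- **(D1)** It has at most $N^{1+o(1)}$ gates and wires, fan-in $N^{o(1)}$, and fan-out at most $D$. No node can by itself switch on more than two of its successors.
- **(D2)** For each good pair $(a,b)$, there is a set $Q$ of $N^{o(1)}$ nodes that contains $\mathsf{out}$ and no input other than $a,b$. Every gate of $Q$ is on whenever its predecessors in $Q$ are on.
- **(D3)** On a harmless input set, $\mathsf{out}$ is off and at most $(1+|C|/D)N^{o(1)}$ gates are on.

By (D2), any input set containing a good pair switches $\mathsf{out}$ on. A detector is *positive* if there is a good pair, and *negative* otherwise.

We build detectors from *plans*. A plan is a circuit with four levels:

1. There are $N^{o(1)}$ *signals*, each an OR of inputs.
2. A middle circuit of size $N^{o(1)}$, possibly empty, reads the signals.
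3. There are at most $|C|N^{o(1)}$ *tests*, which read signals or middle gates. No test is switched on by a single predecessor.
4. The gate $\mathsf{out}$ is the OR of all tests.

A plan is *correct* if, for every input set $X$ with $|X|\le K$, some test is on exactly when $X$ contains a good pair.

**Lemma 1 (Wiring).** *A correct plan can be converted into a detector in time $N^{1+o(1)}$. If the plan has only AND and OR gates, so does the detector. If in addition $D=2$, its fan-in can be made 2.*

*Proof.* Replace each OR in levels 1 and 4 by a balanced binary tree of ORs. A node read by $k$ tests now reaches them through a *feeder*. This is a balanced binary tree of identity gates (one-input ORs) with $\lceil k/D\rceil$ leaves, each wired to at most $D$ tests. Replace every other fan-out above two by a balanced binary tree of identity gates. Only feeder leaves now have more than two successors, and those successors are tests. This gives (D1).

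Call the inputs, signals, middle gates, and the trees between them *early*. Each input has $N^{o(1)}$ early descendants, so at most $K$ inputs switch on $N^{o(1)}$ early nodes. The feeders have $(1+|C|/D)N^{o(1)}$ gates in total. A harmless set switches on no test, and (D3) follows.

For a good pair $(a,b)$, choose a test that is on under $\{a,b\}$. Let $Q$ consist of the early nodes that are on, this test, the feeder paths to its predecessors that are on, and its path to $\mathsf{out}$. This gives (D2).

For the last claim, expand all remaining gates into binary trees. This adds $|C|N^{o(1)}$ gates, which (D3) permits when $D=2$. It adds $N^{o(1)}$ nodes to $Q$. ∎

Let $h=\lceil(\log N)^{2/3}\rceil$. Three vectors in $\{0,1\}^{h\times h}$ are *orthogonal* if there is no coordinate at which all three equal 1.

**Fact 1 (Orthogonal Triples [11, 24]).** *Fix $x_1,x_2,x_3\in[0,1]$, at least two of them positive, and fix $\delta>0$. Under SETH, no $O(N^{x_1+x_2+x_3-\delta})$-time algorithm decides whether lists $A,B,C$ of $N^{x_1},N^{x_2},N^{x_3}$ such vectors contain an orthogonal triple $(a,b,c)\in A\times B\times C$.*

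This is the standard split-and-list reduction. Sparsify the formula so that it has linearly many clauses, and split its variables in the proportions $x_1:x_2:x_3$. Represent each partial assignment by the clauses it does not satisfy. The dimension is $O(\log N)$, which is eventually below $h^2$.

**Lemma 2 (Explicit Detector).** *Call $(a,b)$ good if some $c\in C$ completes an orthogonal triple. In time $N^{1+o(1)}$, one can either conclude that there is no good pair or build a correct plan of AND and OR gates.*

*Proof.* Choose a prime $q$ with $3hK^2<q\le6hK^2$. Then $q^{O(h)}=N^{o(1)}$.

For a vector $x$, let $\tilde x:\mathbb F_q\to\mathbb F_q^h$ be the polynomial map of degree below $h$ whose value at $i\in\{1,\dots,h\}$ is row $i$ of $x$. Write $\langle\xi,\eta,\zeta\rangle=\sum_{i}\xi_i\eta_i\zeta_i$, and define

$$P_{abc}(z)=\langle\tilde a(z),\tilde b(z),\tilde c(z)\rangle.$$

Let $\mathcal Z$ be the set of polynomials of degree below $3h$ that vanish on $\{1,\dots,h\}$. Since $q>h$, a triple is orthogonal exactly when $P_{abc}\in\mathcal Z$.

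The plan has the following gates, for $z,y\in\mathbb F_q$ and $\xi,\eta,\zeta\in\mathbb F_q^h$.

- The signal $A_{z,\xi}$ is the OR of all $a\in A$ with $\tilde a(z)=\xi$. The signal $B_{z,\eta}$ is defined likewise.
- The middle gate $H_{z,\zeta,y}$ is the OR of $A_{z,\xi}\wedge B_{z,\eta}$ over all $\xi,\eta$ with $\langle\xi,\eta,\zeta\rangle=y$.
- For $c\in C$ and $P\in\mathcal Z$, the test is $T_{c,P}=\bigwedge_{z\in\mathbb F_q}H_{z,\tilde c(z),P(z)}$.

The sizes are as required. If $a,b\in X$ and $(a,b,c)$ is orthogonal, then $T_{c,P_{abc}}$ is on.

Conversely, suppose that $|X|\le K$ and $T_{c,P}$ is on. For each $z$, some pair $a,b\in X$ satisfies $P_{abc}(z)=P(z)$. One pair does so for at least $q/K^2>3h$ values of $z$. For that pair, $P_{abc}=P\in\mathcal Z$, so the pair is good.

Finally, repeatedly delete empty ORs and the ANDs that read deleted gates. These gates are never on. If no test remains, there is no good pair. ∎

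**Lemma 3 (Hidden Detector).** *Suppose $|A|\ge2K$. There are correct plans on one common graph: a null plan with no good pair, and, for each $(a,b,c)\in A\times B\times C$, a plan whose only good pair is $(a,b)$. Distinguishing the null plan from the others with probability $2/3$ requires at least $|A||B||C|/(12K^2)$ evaluations of gate functions.*

*Proof.* Let $d=\lceil\log(2N)\rceil$, and choose a prime $q$ with $2dK<q\le4dK$. Give each input $x$ a distinct polynomial of degree below $d$ over $\mathbb F_q$. Let $W_x\subseteq\mathbb F_q^2$ be its graph.

These sets have size $q$ and pairwise intersections smaller than $d$. Hence a union of at most $K$ of them contains no other one. Also, any $2K$ of them cover at least $2Kq-2K^2d>Kq$ points.

For each point of $\bigcup_xW_x$, create a signal that is the OR of the inputs whose sets contain the point. For each $c\in C$, create a test $T_c$ that reads all signals.

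In the null plan, $T_c(Y)=1$ exactly when $|Y|>Kq$. In the plan for $(a,b,c)$, the single test $T_c$ also accepts every $Y\supseteq W_a\cup W_b$. By the two properties above, the tests are nonconstant and all the plans are correct.

A query to a test can differ from its null answer only if $|Y|\le Kq$. Such a $Y$ contains fewer than $2K$ of the sets $W_x$, so the answer differs for at most $4K^2$ triples.

Fix the algorithm's random choices, and follow its $R$ queries on the null plan. A uniformly random triple changes this run with probability at most $4K^2R/(|A||B||C|)$. Success requires this to be at least $1/3$. ∎

### A.2 Shielding

Given a circuit $F$ and an integer $J\ge2$, define the *shielded circuit* $F^{[J]}$ as follows. It keeps the inputs of $F$. Each gate $g$ is replaced by *copies* $g_1,\dots,g_J$ and *checkers* $\hat g_1,\dots,\hat g_J$.

- Each checker $\hat g_i$ is the AND of all $J$ copies of $g$.
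- The copy $g_i$ applies the function of $g$ to the nodes $\hat w_i$, where $w$ ranges over the predecessors of $g$. For an input $w$, the symbol $\hat w_i$ means $w$ itself.

A seed set *breaks* $g$ if, for every $i$, it contains $g_i$ or a checker that feeds $g_i$. Inputs are not checkers.

We may add edges from outside into the inputs, but never into copies or checkers. A gate is *on* or *off* according to its value in $F$ under the inputs that end up active.

**Lemma 4 (Shielding).**

*(a) If a gate is on, all its copies and checkers are active.*

*(b) Suppose that no gate is broken and that $g$ is off. Then some copy of $g$ is inactive. A checker of $g$ is active only if it is a seed. A copy of $g$ is active only if it is a seed or is fed by a seeded checker.*

*(c) If $F$ has $s$ gates and fan-in at most $\phi$, then $S_t$ breaks some gate with probability at most $s((\phi+1)t)^J$.*

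*Proof.* Part (a) follows by induction in topological order.

For (b), use the same induction. Suppose that neither $g_i$ nor any checker feeding it is a seed. By (a) and the inductive hypothesis, each in-neighbor of $g_i$ is active exactly when the corresponding predecessor of $g$ is on. Hence $g_i$ is inactive. Such an index $i$ exists because $g$ is not broken. Therefore no checker of $g$ is activated by its in-neighbors.

For (c), breaking a given gate requires a seed in each of $J$ disjoint sets of size at most $\phi+1$. ∎

### A.3 From Detectors to Centrality Gaps

A *payload* is a balanced binary out-tree with $N$ leaves, in which each non-root node is an identity gate. Fix $\beta\in(0,1)$.

Each construction below has $N^{1+o(1)}$ nodes and edges, and takes $N^{1+o(1)}$ time to build. Its maximum degree is $O(D+\phi)$, where $\phi$ is the detector's fan-in. It is an IC-AND instance whenever the detector has only AND and OR gates. Edges have probability 1 unless stated otherwise.

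**Lemma 5 (Largest SNI Value).** *Every detector yields an instance whose largest SNI value is at least $N/(2|B|)$ if the detector is positive, and at most $(1+|C|/D)N^{o(1)}$ if it is negative. The instance is deterministic when $|B|=1$.*

*Proof.* Attach a payload to $\mathsf{out}$, and shield the result with $J=2$.

Add an unshielded *selector*. It begins with a balanced binary tree that computes the OR of $A$. The root of this tree starts a complete binary out-tree of depth $\ell=\lceil\log|B|\rceil$, whose edges have probability $1/2$. Each $b\in B$ has an edge from its own leaf.

*Positive case.* Let $(a,b)$ be good. The seed $a$ activates $b$ with probability $2^{-\ell}\ge1/(2|B|)$. It then activates the payload, by Lemma 4(a).

*Negative case.* A seeded copy activates nothing else. By (D1), a seeded checker activates at most two copies. They belong to different gates, so the process stops there.

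Now let the seed be an input or a selector node. The expected number of active selector nodes is $O(\log N)$. Let $Z$ count the active leaves of the out-tree. We claim that $Z<K$ except with negligible probability. This is immediate if $\ell=0$.

For $\ell\ge1$, write $\mathbb E[(1+1/\ell)^Z]=1+x_i$ when the process starts at height $i$ of the out-tree. Then $x_0=1/\ell$ and $x_{i+1}=x_i+x_i^2/4$. Induction gives $x_i\le1/\ell+i/\ell^2\le2/\ell$ for $i\le\ell$. By Markov's inequality, $\Pr[Z\ge K]\le3\cdot2^{-K/\ell}$, which proves the claim.

When $Z<K$, the active inputs form a harmless set. Condition (D3) and Lemma 4(b) then bound the number of active copies and checkers by $(1+|C|/D)N^{o(1)}$. ∎

**Lemma 6 (Largest Shapley Value).** *Fix an integer $j\ge2$. A detector with $|A|=N^{1-\beta}$, $|B|=1$, and $D=2$ yields a deterministic instance whose largest Shapley value is $\Omega(N^{\beta-1/j})$ if the detector is positive, and $N^{o(1)}$ if it is negative. In both cases, all SNI values are $N^{o(1)}$. Constants, including that in the degree bound, may depend on $j$.*

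*Proof.* We build a circuit in two parts.

The *front* has a distinguished input $u$ and disjoint *teams* of $j$ inputs. Each team feeds its own AND gate. There are $N$ stopping teams, and the OR of their gates is called $\mathsf{stop}$. Each $a\in A$ has $N^\beta$ voting teams, and the OR of their gates is called $r_a$.

The *back* contains the detector, with its inputs turned into gates. The former input $a$ becomes $r_a\vee\mathsf{stop}$, and the single element of $B$ becomes the OR of these gates. The back also contains $u'=u\vee\mathsf{stop}$ and a payload with root $\mathsf{out}\wedge u'$.

Implement the new large ORs and fan-outs by balanced binary trees, counting the fan-out tree of $\mathsf{stop}$ as part of the back. Shield the whole circuit with $J=3j$. The maximum degree $\Delta$ is $N^{o(1)}$. Call a team *complete* when all its members are seeds.

We need two bounds on marginal contributions. First, if $S$ contains a complete stopping team, then every back gate is on. A front node has $O(\log N)$ descendants in the front, so $M_v(S)=O(\log N)$ for all $v$.

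Second, suppose that $S\cup\{v\}$ breaks no gate and that adding $v$ switches on $r$ gates. By Lemma 4, a newly active checker is $v$ or belongs to one of these gates. A newly active copy is $v$ or has a newly active in-neighbor. Hence

$$M_v(S)\le(1+\Delta)(1+Jr). \tag{3}$$

A single seed breaks no gate and switches on at most $u'$. So (3) gives the claim about SNI values.

*Negative case.* Let $t_0=(4\ln N/N)^{1/j}$. Consider the event that $S_{t_0}$ contains a complete stopping team, contains fewer than $K$ complete voting teams, and breaks no gate.

The first condition fails with probability at most $N^{-4}$. The second fails with negligible probability. By Lemma 4(c), the third fails with probability $N^{-2+o(1)}$. Failure therefore contributes at most 1 to any Shapley value.

On this event, a node arriving after $t_0$ contributes $O(\log N)$. For a node $v$ arriving by $t_0$, apply (3).

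- A copy or checker switches on no gate.
- The node $u$ switches on at most $u'$. Indeed, either $\mathsf{stop}$ is already on, or the detector sees a harmless set and $\mathsf{out}$ is off.
- A team member switches on no gate unless it completes its team. That team is complete by $t_0$ with probability $4\ln N/N$. This case contributes at most $4n\ln N/N=N^{o(1)}$ in expectation.

Thus every Shapley value is $N^{o(1)}$.

*Positive case.* Let $a$ belong to a good pair, and let $t\in[N^{-1/j}/2,\ N^{-1/j}]$. Consider three events for $S_t\setminus\{u\}$:

- Some voting team of $a$ is complete. This has probability $\Omega(N^{\beta-1})$.
- No stopping team is complete. This has probability at least $(1-1/N)^N\ge1/4$.
- No gate is broken. This has probability at least $1/2$.

The events concern disjoint sets of nodes, so they are independent. When all three occur, $\mathsf{out}$ is on and $u'$ is off. Each payload gate then has an inactive copy, by Lemma 4(b), and adding $u$ activates all these copies.

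So $\mathbb E[M_u(S_t\setminus\{u\})]=\Omega(N^\beta)$ throughout the interval. By (2), $\psi_u^{\rm Sh}=\Omega(N^{\beta-1/j})$. ∎

**Lemma 7 (Small Shapley Values, Deterministic Influence).** *A detector with $|A|=N$, $|B|=N^{1-\beta}$, and $|C|\le D$ yields a deterministic instance in which $\max_{a\in A}\psi^{\rm Sh}_a$ is at least $N^{\beta-1-o(1)}$ if the detector is positive, and at most $N^{-1+o(1)}$ if it is negative.*

*Proof.* Attach a payload to $\mathsf{out}$, and shield the result with $J=2$. Make each $b\in B$ the root of an unshielded binary OR tree with $N^\beta$ new leaves. Add a directed cycle of $N$ identity nodes, and give each $a\in A$ an edge from its own cycle node.

*Positive case.* Let $(a,b)$ be good. With probability at least $N^\beta/n^2$, the first arrival is a leaf of the tree of $b$ and the second is $a$. The set $\{b\}$ is harmless, so $a$ then activates the entire payload. Hence $\psi_a^{\rm Sh}\ge N^{1+\beta}/n^2=N^{\beta-1-o(1)}$.

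*Negative case.* Fix $a\in A$, and let $t_0=4\ln N/N$. A seed on the cycle activates $a$, so its marginal contribution is then zero. Times $t>t_0$ therefore contribute at most $nN^{-4}$ to (2).

Let $t\le t_0$. The set $A$ and the trees of $B$ have $O(N)$ nodes in total. Except with negligible probability, $S_t$ contains fewer than $K$ of them. By Lemma 4(c), $S_t$ breaks a gate with probability $N^{-1+o(1)}$. These two exceptional events contribute $N^{o(1)}$ to the expected marginal contribution.

Suppose that neither occurs and that $S_t$ misses the cycle. After adding $a$, the active inputs form a harmless set. By (D3), only $N^{o(1)}$ gates are on. By Lemma 4(b), each newly active node is $a$, belongs to one of these gates, or is fed by a seeded checker. The expected number of nodes fed by seeds is at most $t_0m=N^{o(1)}$.

The integrand in (2) is therefore $N^{o(1)}$ on $[0,t_0]$, which gives $\psi_a^{\rm Sh}\le N^{-1+o(1)}$. ∎

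**Lemma 8 (Small Shapley Values, Stochastic Influence).** *A detector with $|A|=N$, $|B|=N^{1-\beta}$, and $D=2$ yields an instance with a named node $u$ such that $\psi_u^{\rm Sh}\ge N^{\beta-1-o(1)}$ if the detector is positive, and $\psi_u^{\rm Sh}\le1/N$ if it is negative.*

*Proof.* Replace each gate function $g$ by its dual $g^*(y)=\neg g(\neg y)$. This exchanges AND and OR. Let $u$ be the output of the dual circuit, which we do not shield.

Add a directed cycle of $2N+1$ identity nodes. Each input gets one edge from its own cycle node. This edge has probability $1-1/|A|$ for an input in $A$, and $1-1/|B|$ for an input in $B$. Choose a further cycle node $u_0$, and add a payload with root $u\wedge u_0$.

Let $X$ be the set of inputs whose edge fails, meaning that the input's threshold exceeds the edge probability.

*Negative case.* Since $\mathbb E|X|=2$, the set $X$ is harmless except with negligible probability. Suppose it is harmless.

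If a cycle node arrives before $u$, then all inputs outside $X$ are active. By duality and (D3), $u$ is already active and contributes nothing. Otherwise, $u_0$ stays inactive, so $u$ contributes at most 1. Thus

$$\psi_u^{\rm Sh}\le\frac1{2N+2}+nN^{-\omega(1)}\le\frac1N.$$

*Positive case.* Take a good pair $(a,b)$ and its set $Q$ from (D2). Fix a payload leaf $w$, and let $P_w$ be its path from the payload root.

The set $Q\cup P_w\cup\{u_0\}$ has $N^{o(1)}$ nodes. Hence, with probability $N^{-o(1)}/(|A||B|)$, we have $a,b\in X$, and the first two arrivals from this set are $u_0$ and then $u$.

On this event, no node of $Q\cup P_w$ is a seed before $u$ arrives. The inputs $a,b$ are inactive. By duality and (D2), a non-seed gate of $Q$ is inactive whenever its predecessors in $Q$ are inactive. Thus all of $Q$ is inactive, including $u$, and so is $P_w$.

Adding $u$ activates $w$. Summing over the $N$ leaves gives $\psi_u^{\rm Sh}\ge N^{\beta-1-o(1)}$. ∎

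### A.4 Proofs of Theorems 1 and 2

Set $\beta=\alpha+\frac12\min\{\delta,1-\alpha\}$, and choose an integer $j\ge2$ with $\beta-1/j>\alpha$. Let $D_\gamma=\max\{2,\lceil N^\gamma\rceil\}$. Use the following parameters.

| Entry | Lemma | Sizes of $A,B,C$ | $D$ |
|---|---|---|---|
| Max-SNI, deterministic | 5 | $N,\ 1,\ N^{\min\{1,1+\gamma-\beta\}}$ | $D_\gamma$ |
| Max-SNI, stochastic | 5 | $N,\ N^{1-\beta},\ N^\gamma$ | $D_\gamma$ |
| Max-Shapley, both columns | 6 | $N^{1-\beta},\ 1,\ N$ | $2$ |
| All-Shapley, deterministic | 7 | $N,\ N^{1-\beta},\ N^\gamma$ | $D_\gamma$ |
| All-Shapley, stochastic | 8 | $N,\ N^{1-\beta},\ N$ | $2$ |

A solution to All-SNI also solves Max-SNI, so these rows cover Table 1.

Add isolated nodes until $m\le n$. They have both centralities equal to 1 and change no other value. We still have $N\le n\le N^{1+o(1)}$.

If $\gamma>0$, the maximum degree is $O(n^\gamma)$. If $\gamma=0$, then $D=2$, and the explicit detector can be given fan-in 2, so the degree is bounded. In both cases the instance belongs to $\mathcal N(\gamma,\kappa)$ for a suitable constant $\kappa$.

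In each row, the positive and negative bounds differ by a factor of at least $N^{\beta-1/j-o(1)}$. This exceeds $2n^\alpha$ by a fixed power of $N$. A $2n^\alpha$-approximation therefore decides whether the detector is positive.

If $\lambda$ is the corresponding entry of Table 1, then

$$|A||B||C|\ge N^{\lambda-(\beta-\alpha)},\qquad \lambda-(\beta-\alpha)>\max\{1,\lambda-\delta\}.$$

For Theorem 1, use the detector from Lemmas 1 and 2. An $O(n^{\lambda-\delta})$-time algorithm would decide the orthogonal triple problem in time $N^{\max\{1,\lambda-\delta\}+o(1)}$. This contradicts Fact 1.

For Theorem 2, use the detectors from Lemmas 1 and 3. The resulting graph does not depend on the hidden triple. Each query to a local function can be answered with at most one evaluation of a test. By Lemma 3, at least $N^{\lambda-(\beta-\alpha)-o(1)}$ queries are needed, which is more than $O(n^{\lambda-\delta})$. ∎

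## Appendix B: Analysis of the Algorithms

We estimate capped values with relative error $O(\varepsilon)$. Dividing $\varepsilon$ by a constant and scaling the outputs down gives the one-sided guarantees in Theorems 3 and 4. Each estimate below fails with probability $O(n^{-3})$, and we take a union bound over the nodes.

**Fact 2 (Stopping Rule [9]).** *There is a number $\Upsilon=\Theta(\varepsilon^{-2}\log n)$ with the following property. Draw independent samples of a variable in $[0,1]$ with mean $\mu>0$ until their sum reaches $\Upsilon$. If $T$ samples are drawn, then $|\Upsilon/T-\mu|\le\varepsilon\mu$ with probability at least $1-n^{-3}$.*

The samples always sum to at most $\Upsilon+1$. When the estimate is accurate, $T=O(\Upsilon/\mu)$.

### B.1 Proof of Theorem 3

**Permutation sampling.** Each sweep gives $M_v^L(S_{<v})\in[0,L]$ for every $v$. By the Chernoff bound, for any $\mu_0>0$, the average over $O(L\varepsilon^{-2}\mu_0^{-1}\log n)$ sweeps has error at most

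$$\varepsilon\max\{\psi_v^L,\mu_0\}. \tag{4}$$

Since $\psi_v^L\ge1/n$, taking $\mu_0=1/n$ proves (b).

Taking $\mu_0=1$ gives a relative-error estimate of $\max\{1,\max_v\psi_v^L\}$. This number lies between $\psi^{(1)}/\rho$ and $\psi^{(1)}$, because $\psi^{(1)}\ge1$. That proves (a). For $\rho=1$, bound (4) also gives the error guarantee of [7] whenever $\psi^{(k)}\ge1$.

**Deterministic instances.** Let $s_v(t)=\Pr[v\notin I(S_t)]$.

**Lemma 9 (Activation Tail).** *In a deterministic instance, $s_v(rt)\le s_v(t)^r$ for every positive integer $r$ with $rt\le1$.*

*Proof.* The union of $r$ independent copies of $S_t$ includes each node independently with probability at most $rt$. It can therefore be coupled to be a subset of $S_{rt}$. If $S_{rt}$ fails to activate $v$, then all $r$ copies fail. These failures are independent because the instance is deterministic. ∎

The function $s_v$ is continuous, with $s_v(0)=1$ and $s_v(1)=0$. By the Chernoff bound, the medians in Step 1 of Algorithm 1 satisfy $1/4\le s_v(t_v)\le3/4$ with high probability. Condition on this event.

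An inactive node contributes at least itself, so

$$\psi_v^L\ge\int_0^1s_v(t)\,dt\ge t_v/4. \tag{5}$$

If $\tau_v>1/2$, then $\psi_v^L\ge1/(8r)$. Step 2 is therefore accurate by (4), and takes time $\tilde O(L(m+n)/\varepsilon^2)$.

Suppose instead that $\tau_v\le1/2$. The node $v$ is absent from $S_t$ with probability $1-t$, and it is already active when present. Hence

$$s_v(t)=(1-t)\Pr[v\notin I(S_t\setminus\{v\})],\qquad \mathbb E[M_v^L(S_t)]=(1-t)\,\mathbb E[M_v^L(S_t\setminus\{v\})].$$

By the first identity, monotonicity, and Lemma 9,

$$\int_{\tau_v}^1\mathbb E[M_v^L(S_t\setminus\{v\})]\,dt\le\frac{n\,s_v(\tau_v)}{1-\tau_v}\le2n(3/4)^r\le\frac{2\varepsilon}{n}\le2\varepsilon\psi_v^L.$$

By the second identity, $2L\tau_v\,\mathbb E[Y_v]$ is the same integral taken over $[0,\tau_v]$. It therefore lies in $[(1-2\varepsilon)\psi_v^L,\ \psi_v^L]$. The samples $Y_v$ lie in $[0,1]$ and are independent across rounds, so Fact 2 gives relative error $O(\varepsilon)$.

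It remains to bound the time. By (5) and $\varepsilon\le1/4$, we have $\mathbb E[Y_v]\ge1/(16rL)$. When all estimates are accurate, every node thus finishes within $O(rL\Upsilon)$ rounds, and we abort after that many.

The sweeps cost $\tilde O(L(m+n)/\varepsilon^2)$ in total. The probe results for one node sum to at most $2L(\Upsilon+1)$, so its probes cost $O(\Delta rL\Upsilon)$. Since $m\le n\Delta$, the total is $\tilde O(n\Delta L/\varepsilon^2)$. This proves (c). ∎

### B.2 Proof of Theorem 4

For each $v$, apply Fact 2 to $M_v^L(\emptyset)/L$. Each sample is one probe with fresh thresholds, drawn only when needed.

Since $M_v^L(\emptyset)\ge1$, a sample costs $O(\Delta M_v^L(\emptyset))$. The samples for one node therefore cost $O(\Delta L\Upsilon)$. Summing over the nodes gives $\tilde O(n^2\Delta/(\rho\varepsilon^2))$.

On a deterministic instance, one uncapped simulation per node gives the exact values in total time $O(n(m+n))$. ∎
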